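# Overfitting Tempers Pre-clustering: Exact Loss and Purity in Heterogeneous Functional Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-clustering reduces the cost of subgroup analysis in functional regression by first fitting many more regressions than there are subgroups. Its usefulness depends on whether the resulting groups are pure. We determine what the global minimizer of the pre-clustering loss does when $K$ regressions with $d$ spline coefficients each are fitted to $n$ subjects, and $Kd$ is comparable to $n$ or moderately smaller. For Gaussian covariates and noise, the hard assignment behaves like a soft assignment under the likelihood raised to the power $\gamma=1-Kd/n$. We obtain the minimal loss with its exact constant, and a variational description of the purity. Below a critical value of $\gamma$, the purity is that of a random partition. For two symmetric subgroups with $R^2\le1/2$, the transition occurs at exactly $n/(Kd)=1+1/(2R^2)$. As $\gamma\to1$, pre-clustering samples subgroup labels from the true posterior, so its error rate is the Cover–Hart nearest neighbor limit.

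## 1 Introduction

The effect of a functional covariate, such as daily physical activity, may differ between latent subgroups. Pairwise fusion can search for these subgroups, but it is expensive in large cohorts. Sun, Zhao and Xue (2026) therefore precede it by *pre-clustering*. They fit $K$ regressions with a common intercept, charge each subject the smallest of its $K$ losses, and then fuse the groups so obtained. They judge the first step by its *purity*, the average share of a group that comes from its dominant subgroup.

Their theory keeps $K$ fixed, follows Pollard (1981), and assumes that the population minimizers are close to the true coefficient functions. Their large-sample simulations, however, use up to 150 groups and 20 basis functions for 10,000 subjects. The number of fitted coefficients is then a sizeable fraction of the sample size, and a group may fit well just because its members happen to lie near a hyperplane. This raises a question: **when pre-clustering overfits, which subjects does it put together?**

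The loss is that of clusterwise regression (Späth, 1979). Brusco et al. (2008) drew attention to its tendency to overfit, and Bryant and Williamson (1978) showed that hard assignment is biased with a fixed number of groups. Ghosh et al. (2022) bound the generalization error of this loss by an additive term of order $K/\sqrt n$, which is too coarse for losses of order $K^{-2}$ or less. Zlatanov et al. (2026) give the population loss of an unrestricted list of $K$ predictions. Khalili et al. (2026) treat overspecified regression mixtures with fixed $K$ and dimension. We know of no earlier result that identifies the empirical optimum, or its partition, in the overfitted regime.

Our answer involves the tempered likelihood of deterministic annealing (Rose, Gurewitz and Fox, 1990; Ueda and Nakano, 1998), in which the user chooses a temperature. Hard assignment is the zero-temperature member of such families; see Serov, Balanov and Bendory (2026), who also study the collapse of components under over-smoothing. Still and Bialek (2004) related finite-sample bias to a temperature in information-based clustering. Kearns, Mansour and Ng (1997) studied posterior sampling as an assignment rule. Here no temperature is chosen and nothing is sampled. Both effects come from exact least squares.

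We obtain three results. First, we find the minimal loss up to a factor $1+o_P(1)$, and show that every near-minimizer assigns subjects by a tempered posterior. Second, we locate a phase transition, below which the purity is at chance level. Third, when $Kd\ll n\ll Kd\log K$, we describe the fitted coefficient functions and give the limiting purity explicitly.

Section 2 sets up the model and the tempered likelihood. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Materials below.

## 2 Methodology

### 2.1 Heterogeneous Functional Gaussian Model

Subject $i$ has a curve $X_i$, a hidden label $\ell_i\in\{1,\dots,\mathcal K\}$ with $\Pr(\ell_i=l)=\pi_l$, and a response
$$Y_i=\alpha_0+\int_0^T X_i(t)\beta_{\ell_i}(t)\,dt+\sigma e_i,\qquad e_i\sim N(0,1).$$
Coefficient functions are fitted in a spline space of dimension $d$, with the prediction norm $\|\beta\|^2=E(\int X\beta)^2$.

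Choose an orthonormal basis of this space whose first $m$ elements span $\beta_1,\dots,\beta_{\mathcal K}$, and put $q=d-m$. Under the conditions of Section 3, the scores of $X_i$ in this basis are $x_i=(U_i,W_i)\sim N(0,I_{m+q})$, and
$$Y_i=\alpha_0+b_{\ell_i}^TU_i+\sigma e_i .$$
The law of $Z=(U,Y)$ does not depend on $n$, and $W$ is independent of $(Z,\ell)$. We write $\eta_l(z)=\Pr(\ell=l\mid Z=z)$.

### 2.2 Pre-clustering

The minimal pre-clustering loss is
$$\mathrm{SSE}=\min_{\alpha\in\mathbb R,\ c_1,\dots,c_K\in\mathbb R^d}\ \sum_{i=1}^n\min_{k\le K}\,(Y_i-\alpha-c_k^Tx_i)^2 .$$
A *near-minimizer* $(\tilde\alpha,\tilde c_1,\dots,\tilde c_K)$ is a function of the observed data whose loss is $(1+o_P(1))\,\mathrm{SSE}$. Assigning each subject to its best regression gives groups $S_1,\dots,S_K$. Let $N_{kl}$ count the members of $S_k$ with label $l$. The purity of Sun et al. is
$$\tilde{\mathcal P}=\frac1K\sum_{k=1}^K\frac{\max_l N_{kl}}{|S_k|},$$
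where an empty group contributes zero.

### 2.3 Tempered Likelihood

For $\theta=(a,b,s)\in\Theta=\mathbb R\times\mathbb R^m\times(0,\infty)$, let $\phi_\theta(u,y)$ be the $N(a+b^Tu,s^2)$ density at $y$. Let $\mathfrak G$ be the set of probability measures on $\Theta$ under which $a$ is constant. For $\gamma\in(0,1]$ and $G\in\mathfrak G$, define
$$f_G=\int\phi_\theta^{\gamma}\,G(d\theta),\qquad F_\gamma(G)=-E\log f_G(Z)-\frac\gamma2\log(2\pi e).$$
Let $F^*_\gamma$ be the minimum of $F_\gamma$ over $\mathfrak G$, and $\mathfrak M_\gamma$ the set of minimizers, which is nonempty (Section S1).

The *tempered posterior* sends a subject with data $z$ to a type $\theta$ drawn from $\phi_\theta^\gamma(z)G(d\theta)/f_G(z)$. Its purity is
$$\mathcal P_\gamma(G)=\int\max_l E\left[\frac{\eta_l\,\phi_\theta^\gamma}{f_G}(Z)\right]G(d\theta).$$

At $\gamma=1$, Gibbs' inequality shows that $G_0=\sum_l\pi_l\delta_{(\alpha_0,b_l,\sigma)}$ is a minimizer. Its mixture $f_0=f_{G_0}$ is the conditional density of $Y$ given $X$.

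## 3 Theory

### 3.1 The Minimal Loss

Put $\gamma_n=1-Kd/n$ and $H(x)=-x\log x-(1-x)\log(1-x)$. We use the following conditions.

(C1) Subjects are i.i.d., $X_i$ is a centered Gaussian process, and $X_i,\ell_i,e_i$ are independent. The law of $X$, the distinct functions $\beta_l$, the proportions $\pi_l>0$, $\alpha_0$ and $\sigma>0$ are fixed.

(C2) The spline space contains every $\beta_l$, the prediction norm is positive definite on it, and $d\ge n^{\kappa}$ for some $\kappa>0$.

(C3) $K\to\infty$, $\gamma_n\to\gamma\in(0,1]$, and $(1-\gamma_n)\log K\to\infty$.

Condition (C2) places no restriction on the decay of the covariance eigenvalues. Polynomial growth of the basis is also assumed by Sun et al. in their theory for the fusion step. Condition (C3) lets $K$ grow arbitrarily slowly, and its last part is automatic when $\gamma<1$.

**Theorem 1.** *Under (C1)–(C3),*
$$\frac{\mathrm{SSE}}n=(1+o_P(1))\,K^{-2/\gamma_n}\exp\left\{\frac{2F^*_\gamma-H(\gamma)}{\gamma}\right\}.$$

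For a homogeneous population, $F_\gamma^*=\gamma\log\sigma$ by Jensen's inequality, so the loss per subject is asymptotic to $\sigma^2K^{-2/\gamma_n}e^{-H(\gamma)/\gamma}$. For $\gamma=1$, the constant is the entropy power of $Y$ given $X$, as in the Shannon lower bound for quantization.

### 3.2 Purity under Proportional Overfitting

For $|S_k|>d$, let $\tilde\theta_k=(\tilde\alpha,\tilde b_k,\tilde s_k)$ contain the slope and root mean squared residual from regressing $Y-\tilde\alpha$ on $U$ within $S_k$. Otherwise put $\tilde\theta_k=(\tilde\alpha,0,1)$. Let $\tilde G=K^{-1}\sum_k\delta_{\tilde\theta_k}$.

**Theorem 2.** *Assume (C1)–(C3) with $\gamma<1$. For any near-minimizer, the following quantities tend to zero in probability:*

*(a) $\sum_k\big||S_k|/n-1/K\big|$;*

*(b) $\sum_{k,l}\big|N_{kl}/n-K^{-1}E_Z[\eta_l\phi_{\tilde\theta_k}^\gamma/f_{\tilde G}]\big|$, where $E_Z$ integrates over a fresh $Z$;*

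*(c) the distance from $(\tilde G,\tilde{\mathcal P})$ to $\{(G,\mathcal P_\gamma(G)):G\in\mathfrak M_\gamma\}$, with weak convergence in the first coordinate.*

The group types thus maximize the tempered likelihood, and the group compositions are those of the tempered posterior.

To describe the transition, let $\bar b=\sum_l\pi_lb_l$ and $\bar s^2=\sigma^2+\sum_l\pi_l|b_l-\bar b|^2$. The pooled fit is $\bar\theta=(\alpha_0,\bar b,\bar s)$, with density $\bar\phi$. Define
$$\gamma_c=\sup\big\{\gamma\in[0,1]:E(\phi_\theta/\bar\phi)^\gamma\le1\text{ for all }\theta\in\Theta\big\}.$$
This is the gradient condition of Lindsay (1983) for the tempered likelihood. It is also the central condition of van Erven et al. (2015).

**Theorem 3.** *Assume (C1)–(C3) with $\gamma<1$ and $\mathcal K\ge2$. Then $0<\gamma_c<1$, and the following hold.*

*(a) If $\gamma\le\gamma_c$, then $\mathfrak M_\gamma=\{\delta_{\bar\theta}\}$, $F^*_\gamma=\gamma\log\bar s$, and $\tilde{\mathcal P}\to\max_l\pi_l$ in probability.*

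*(b) If $\gamma>\gamma_c$, then $F_\gamma^*<\gamma\log\bar s$, and no minimizer is a point mass.*

*(c) Let $\mathcal K=2$, $\pi_1=1/2$, $\beta_2=-\beta_1$ and $R^2=\|\beta_1\|^2/(\|\beta_1\|^2+\sigma^2)$. Then*
$$\gamma_c\le\frac1{1+2R^2},\qquad\text{with equality if }R^2\le\tfrac12 .$$
*For every $R^2$ there is $\gamma_1>\gamma_c$ such that $\min_{\mathfrak M_\gamma}\mathcal P_\gamma>1/2$ for all $\gamma\in(\gamma_c,\gamma_1)$.*

Below the threshold, the purity equals that of a random partition, and the loss is asymptotically that of a homogeneous population with noise level $\bar s$. In part (c), $R^2=0.1$ requires more than six subjects per fitted coefficient, however large $n$ is.

### 3.3 Purity under Mild Overfitting

Write $\tilde c_k=(\tilde c_k^U,\tilde c_k^W)$, and let $l(k)$ index the $b_l$ nearest to $\tilde c_k^U$.

**Theorem 4.** *Assume (C1)–(C3) with $\gamma=1$. For any near-minimizer, the following limits hold in probability.*

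*(a) $\tilde\alpha\to\alpha_0$, and the fraction of groups with $l(k)=l$ tends to $\pi_l$.*

*(b) The fitted coefficients satisfy*
$$\frac1K\sum_k 1\wedge\Big(|\tilde c_k^U-b_{l(k)}|+\big||\tilde c_k^W|-\sigma\big|\Big)\to0,\qquad\frac1{K^2}\sum_{k,k'}1\wedge\big|(\tilde c_k^W)^T\tilde c_{k'}^W\big|\to0 .$$

*(c) $\tilde{\mathcal P}\to\sum_l\max_{l'}E[\eta_l\eta_{l'}]$. The fraction of subjects whose label differs from the label $l(k)$ of their group tends to $1-\sum_lE\eta_l^2$.*

The last limit is the nearest neighbor error of Cover and Hart (1967). The usual bias of hard assignment vanishes in the signal directions. Nevertheless, a typical fitted function lies at prediction distance $\sigma$ from its true function, because it uses the remaining directions to reproduce the noise.

The last part of (C3) cannot be dropped.

**Proposition 5.** *Assume (C1) and (C2) with $\mathcal K=1$, $K\to\infty$ and $Kd\log K=o(n)$. Then $K^2\,\mathrm{SSE}/n\ge\frac{\sqrt3\pi}2\sigma^2-o_P(1)$.*

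This is the constant of Panter and Dite (1951). The formula of Theorem 1 would give $\sigma^2$ instead.

## 4 Discussion

The ratio $Kd/n$ sets the temperature of pre-clustering. Adding groups raises this temperature, and eventually the purity falls to chance. A fusion step that only merges groups cannot separate subjects that have already been mixed.

Our results concern global near-minimizers. The optimization is NP-hard in general (Yi, Caramanis and Sanghavi, 2014), and we make no claim about local minima found by alternating algorithms. The proofs use centered Gaussian covariates. For $\gamma_c<\gamma<1$, the purity is described variationally, and we have proved that it exceeds chance only in the range of Theorem 3(c). The regime $n\asymp Kd\log K$ remains open.

## Supplementary Materials

Throughout, $r=n/K$, and "w.h.p." means with probability tending to one. Since $r\ge d\ge n^\kappa$ eventually, $K\log n=o(n)$. Define $\Delta_n$ by
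$$\gamma_n\log(1/\Delta_n)=\log K-F^*_\gamma+H(\gamma)/2 .$$
Theorem 1 states that $\mathrm{SSE}/(n\Delta_n^2)\to1$ in probability.

We use three standard facts.

- A multinomial frequency vector with $n$ trials and $J$ cells is at $\ell_1$ distance more than $\zeta$ from its mean with probability at most $2^Je^{-n\zeta^2/2}$.
- On a class of VC dimension $v\le j$, the empirical measure of $j$ i.i.d. points deviates by more than $\zeta$ with probability at most $8(ej/v)^ve^{-j\zeta^2/32}$ (Devroye, Györfi and Lugosi, 1996).
- If an event $\mathcal A$ for $n$ independent rows has probability $p$, the Hamming distance to $\mathcal A$ exceeds $\sqrt{n\log(1/p)/2}+t$ with probability at most $e^{-2t^2/n}$ (McDiarmid, 1989).

### S1 The Variational Problem

Let $\gamma<1$. Compactify $\Theta$ by one point $\infty$, with $\phi_\infty=0$. Let $\bar{\mathfrak G}$ be the compact set of probability measures on this space whose restriction to $\Theta$ has constant $a$.

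We have $E\phi_\theta\le(2\pi\sigma^2)^{-1/2}$, so the family $\phi_\theta^\gamma(Z)$ is uniformly integrable. Also $\phi_\theta(Z)\to0$ in probability as $\theta\to\infty$. Hence $\theta\mapsto\phi_\theta^\gamma$ and $G\mapsto f_G$ are continuous into $L^1$. Since $|x^t-x^\gamma|\le o(1)(1+x)$ uniformly in $x\ge0$,
$$\sup_\theta E|\phi_\theta^t-\phi_\theta^\gamma|\to0\qquad(t\to\gamma).\tag{1}$$

Define $F^\varepsilon$ and $\mathcal P^\varepsilon$ by replacing $f_G$ with $f_G+\varepsilon$ in $F_\gamma$ and $\mathcal P_\gamma$. Both are continuous on $\bar{\mathfrak G}$, and $F^\varepsilon\uparrow F_\gamma$ as $\varepsilon\downarrow0$. Thus $F_\gamma$ is lower semicontinuous, and
$$\min_{\mathcal C}F^\varepsilon\uparrow\min_{\mathcal C}F_\gamma\quad\text{for every closed }\mathcal C\subset\bar{\mathfrak G}.\tag{2}$$
A minimizer has no mass at $\infty$, since renormalizing would lower $F_\gamma$. So $\mathfrak M_\gamma$ is nonempty and compact. Moreover,
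$$0\le\mathcal P_\gamma(G)-\mathcal P^\varepsilon(G)\le E\frac{\varepsilon}{f_G+\varepsilon}.\tag{3}$$
The right side is continuous in $G$ and decreases to zero, uniformly on compact sets that exclude $\delta_\infty$. In particular, $\mathcal P_\gamma$ is continuous on $\mathfrak G$.

Finally, finitely supported measures in $\mathfrak G$ approach the value $F_\gamma^*$. To see this, approximate a minimizer weakly, add a small fixed atom with the same intercept, and apply Fatou's lemma. For $\gamma=1$, use $G_0$.

### S2 The Upper Bound in Theorem 1

We plant a good fit, bound the likelihood ratio of the planted model, and finish by concentration. This general scheme follows Frieze (1990) and Achlioptas and Coja-Oghlan (2008). The gain from choosing among exponentially many partitions is analogous to that in number partitioning (Karmarkar et al., 1986).

**Step 1: allocating the regressions.** Fix $\varepsilon>0$ and a finitely supported $G=\sum_\tau\mu_\tau\delta_{(a,b_\tau,s_\tau)}$ with $F_\gamma(G)\le F_\gamma^*+\varepsilon$. Put
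$$h_\tau=\frac{\mu_\tau\phi_\tau^\gamma}{f_G},\qquad w_\tau=Eh_\tau,\qquad t_\tau(z)=\frac{\sqrt\gamma\,(y-a-b_\tau^Tu)}{s_\tau}.$$
Let $E_\tau$ denote expectation with weight $h_\tau/w_\tau$, and set
$$D_\tau=E_\tau\big[\log(h_\tau/w_\tau)+t_\tau^2/2\big]-\gamma/2+\gamma\log s_\tau .$$
Then $\bar D:=\sum_\tau w_\tau D_\tau=F_\gamma(G)+\sum_\tau w_\tau\log(\mu_\tau/w_\tau)\le F_\gamma^*+\varepsilon$.

Define $\Delta$ and $\Lambda$ by
$$\gamma_n\log(1/\Delta)=\log K-\bar D+H(\gamma)/2-3\varepsilon,\qquad\Lambda=(1-\gamma_n)\log(1/\Delta).$$
Then $\Delta\le\Delta_ne^{4\varepsilon/\gamma_n}$. By (C3), $\Lambda\to\infty$ and $K\Delta\to0$.

Give type $\tau$ a total of
$$K_\tau=\big\lfloor w_\tau K\{1+(D_\tau-\bar D-\varepsilon)/\Lambda\}\big\rfloor$$
regressions. This uses $K'\le K-\varepsilon K/\Lambda$ regressions in all. Put $r_\tau=nw_\tau/K_\tau\sim r$, $\delta_\tau=\Delta/s_\tau$ and $\rho_\tau=(1-\delta_\tau^2)^{1/2}$. Substitution gives
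$$\Big(1-\frac q{r_\tau}\Big)\log\frac1{\delta_\tau}=\gamma_n\log\frac1\Delta-(D_\tau-\bar D-\varepsilon)+\gamma\log s_\tau+o(1),$$
and hence
$$E_\tau\Big[\log\frac{h_\tau}{K_\tau}+\frac{t_\tau^2}2\Big]-\frac\gamma2+\Big(1-\frac q{r_\tau}\Big)\log\frac1{\delta_\tau}-\frac{H(\gamma)}2=-2\varepsilon+o(1).\tag{4}$$
For a regression $k$ of type $\tau$, write $p_{ik}=h_\tau(Z_i)/K_\tau$, $t_{ik}=t_\tau(Z_i)$, $\rho_k=\rho_\tau$ and $\delta_k=\delta_\tau$. Note that $\sum_kp_{ik}=1$ and $p_{ik}\le C/K$.

**Step 2: the planted model.** Define a law $Q$ as follows.

- The $Z_i$ have their original law.
- The vectors $u_1,\dots,u_{K'}$ are independent and uniform on the unit sphere of $\mathbb R^q$.
- Subject $i$ independently joins group $k(i)=k$ with probability $p_{ik}$.
- For this $k$, we set $u_k^TW_i=\rho_kt_{ik}+\delta_k\xi_i$ with $\xi_i\sim N(0,1)$. The component of $W_i$ orthogonal to $u_k$ is an independent standard Gaussian vector.

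In this section $S_k$ denotes the planted groups, and $\mathcal F=\sigma(Z,u,k(\cdot))$.

Let $\mathcal A$ be the set of data sets that $K'$ regressions with intercept $a$ fit with loss at most $(1+\varepsilon)n\Delta^2$. Regressing $t_{ik}$ on $W_i$ within $S_k$ leaves a sum of squares at most $(\delta_k/\rho_k)^2\chi^2_{|S_k|-q+1}$. The corresponding residual for $Y$ is scaled by $s_\tau/\sqrt\gamma$, and the degrees of freedom add up to $n(\gamma+o(1))$. Hence $Q(\mathcal A)\to1$.

The density of $N(ct,1-c^2)$ relative to $N(0,1)$, evaluated at $t'$, is the Mehler kernel
$$M_c(t,t')=\frac{e^{t^2/2}}{\sqrt{1-c^2}}\exp\Big\{-\frac{(t-ct')^2}{2(1-c^2)}\Big\}=\frac{e^{(t^2+t'^2)/2}}{\sqrt{1-c^2}}\exp\Big\{-\frac{(t-t')^2}{4(1-c)}-\frac{(t+t')^2}{4(1+c)}\Big\}.$$
These two forms, and differentiation in $c$, give
$$\begin{aligned}M_c&\le e^{t^2/2}(1-c^2)^{-1/2},\\ M_c&\le e^{t^2+t'^2}/|t\mp t'|&&\text{if }\pm c\ge0,\\ M_c&\le1+C|c|e^{t^2+t'^2}&&\text{if }|c|\le0.9 .\end{aligned}\tag{5}$$
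For a unit vector $v$ and $i\in S_k$, the semigroup property of the kernel gives
$$E_Q\big[M_{\rho_{k'}}(t_{ik'},v^TW_i)\mid\mathcal F\big]=M_{\rho_k\rho_{k'}u_k^Tv}(t_{ik},t_{ik'}).\tag{6}$$

Let $\mathcal U$ be the set of $K'$-tuples of unit vectors whose pairwise inner products are at most $q^{-1/4}$ in absolute value. Then $Q(u\in\mathcal U)\to1$. The law of the data under $Q$, restricted to this event, has density
$$L=\int_{\mathcal U}\prod_{i=1}^n\sum_{k'}p_{ik'}M_{\rho_{k'}}(t_{ik'},v_{k'}^TW_i)\,dv$$
relative to the original law. Here $dv$ is uniform probability measure.

**Step 3: directions near a planted direction.** Write a unit vector as $v=cu_k+y$ with $y\perp u_k$. Let $\mathcal N_k$ be the cap where $c>0$ and $|y|\le K^{-1/2}$. For $J\subset S_k$, set
$$\omega_k(J)=\int_{\mathcal N_k}\prod_{i\in J}p_{ik}M_{\rho_k}(t_{ik},v^TW_i)\,dv .$$
Call $J$ *large* if $|J|\ge(1-\zeta)|S_k|$. For large $J$, let $\omega_k'(J)$ be the part of this integral over $|y|\le A\delta_k$. Otherwise let $\omega'_k(J)=0$.

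**Lemma 6.** *For a small constant $\zeta$ and a large constant $A$, the following hold w.h.p. under $Q$, simultaneously for all $k$:*

*(i) $\omega_k'(J)\le e^{-\varepsilon r}$ for every $J\subset S_k$;*

*(ii) $\sum_{J\subset S_k}E_Q\big[\omega_k(J)\,1\{\omega_k'(J)\le e^{-\varepsilon r}\}\mid\mathcal F\big]\le1$.*

*Proof.* Drop the index $k$, and put $j=|J|$. The variables $\log h_\tau$ and $t_\tau^2$ have all moments, and $K\le r^{1/\kappa}$. Thus w.h.p. every group has size $r_\tau+O(r^{2/3})$, and the first two empirical moments of these variables converge uniformly over groups. We condition on such an $\mathcal F$.

(i) W.h.p. $\sum_{i\in S}\xi_i^2\le2r$ in every group. Let $\tilde W$ be the $j\times(q-1)$ matrix of components of $W_i$, $i\in J$, orthogonal to $u$. For $|y|\le A\delta$, the vector with entries $(t_i-\rho v^TW_i)/\delta$ equals
$$-(\xi+\rho\tilde Wy/\delta+g),\qquad|g|^2\le C_A\delta^2r.$$
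Use $|x+g|^2\ge(1-\delta)|x|^2-|g|^2/\delta$, and integrate over all $y\in\mathbb R^{q-1}$. The sphere has area $(2\pi e/q)^{q/2}e^{o(r)}$, so
$$\omega'(J)\le e^{o(r)}\Big(\prod_{i\in J}p_ie^{t_i^2/2}\Big)\,\delta^{q-j}\Big(\frac qe\Big)^{q/2}\frac{e^{-(1-\delta)V/2}}{\det(\tilde W^T\tilde W)^{1/2}} .$$
Here $V\sim\chi^2_{j-q+1}$ is the residual sum of squares of $\xi$ on $\tilde W$. The determinant is a product of independent $\chi^2_\nu$ variables, $j-q+2\le\nu\le j$.

Use the chi-squared lower tail for $V$, and Markov's inequality with $E(1/\chi^2_\nu)=1/(\nu-2)$ for the determinant. Except with probability $e^{-c(\varepsilon)r}$,
$$V\ge j-q-\varepsilon r/4,\qquad\log\det\ge j\log j-(j-q)\log(j-q)-q-\varepsilon r/4-o(r).$$
Each group has at most $e^{H(\zeta)|S|}$ large subsets. For small $\zeta$, these bounds therefore hold w.h.p. for all $k$ and all large $J$. They yield
$$\log\omega'(J)\le\sum_{i\in J}\Big(\log p_i+\frac{t_i^2}2\Big)+(j-q)\log\frac1\delta-\frac{j-q}2-\frac j2H\Big(\frac qj\Big)+\frac{\varepsilon r}4+o(r).$$

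Now replace $J$ by $S$. The only term with an unbounded coefficient is $j\log\{w_\tau/(K_\tau\delta)\}$, and it increases because $K\delta\to0$. By Cauchy–Schwarz and the modulus of continuity of $H$, the other terms change by $O(\sqrt\zeta)r$. Then (4) bounds the right side by $-\varepsilon r$ when $\zeta$ is small.

(ii) The terms $\omega'(J)$ contribute at most $e^{H(\zeta)|S|-\varepsilon r}=o(1)$. It remains to treat $\omega(J)-\omega'(J)$.

By (5) and (6), the conditional mean of the integrand is at most $C^r\{K(|y|\vee\delta)\}^{-j}$. The cap $\{|y|\le x\}$ has measure at most $x^{q-1}$. Summing over dyadic shells gives
$$E_Q[\omega(J)-\omega'(J)\mid\mathcal F]\le C^r\max_x\,x^{q-1}(Kx)^{-j},$$
with $C$ independent of $A$. Here $x$ ranges over $[A\delta,K^{-1/2}]$ for large $J$, and over $[\delta,K^{-1/2}]$ otherwise. The maximum is attained at an endpoint.

- At $x=K^{-1/2}$, the value is at most $K^{-(q-1)/2}$, and $q\log K/r\to\infty$ by (C3).
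- By (4), $\delta^{q-1}(K\delta)^{-|S|}\le C^r$. So for $J$ not large, the value at $x=\delta$ is at most $C^r(K\delta)^{\zeta r/2}$, where $K\delta\to0$.
- For large $J$, the value at $x=A\delta$ is at most $C^rA^{-\gamma r/2}$, provided $\zeta<\gamma/4$.

For large $A$, the sum over all $2^{|S|}$ subsets is therefore $o(1)$. ∎

**Step 4: bounding the likelihood ratio.** Let $u,v\in\mathcal U$. Each $u_k$ has absolute inner product above $0.9$ with at most one $v_{k'}$, and conversely. Match $k$ to $k'$ if they have the same type and $v_{k'}\in\mathcal N_k$. This defines a partial matching.

For $i\in S_k$, split the $i$-th factor of $L$ as $A_i(v)+B_i(v)$. Here $B_i$ is the term of the index matched to $k$, or zero if there is none. Put
$$g_i=\max_{\tau,\tau'}\ e^{t_\tau^2+t_{\tau'}^2}\Big(1+\frac1{|t_\tau+t_{\tau'}|}+\frac{1\{\tau\ne\tau'\}}{|t_\tau-t_{\tau'}|}\Big)(Z_i),$$
where the last fraction is omitted if $\tau=\tau'$. The denominators involve nonconstant affine functions of $Z_i$, so $Eg_i^s<\infty$ for some $s\in(0,1)$.

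We bound $E_Q[A_i(v)\mid\mathcal F]$ using (5) and (6). The Gram matrix of $v$ has norm at most $1+Kq^{-1/4}$, so
$$K^{-1}\sum_{k'}|u_k^Tv_{k'}|\le(K^{-1}+q^{-1/4})^{1/2}\le CK^{-\kappa/8}.$$
Thus the terms with $|u_k^Tv_{k'}|\le0.9$ contribute at most $1+CK^{-\kappa/8}g_i$.

At most one other term is present. If it has a different type or a negative inner product, it contributes at most $Cg_i/K$. Otherwise $v_{k'}\notin\mathcal N_k$, and it contributes at most $Cg_i/\sqrt K$. Hence, uniformly in $v\in\mathcal U$,
$$E_Q[A_i(v)\mid\mathcal F]\le a_i:=1+CK^{-\kappa/8}g_i .$$
Since $\log(1+x)\le x^s/s$, we have $\sum_i\log a_i=O_P(nK^{-s\kappa/8})$.

Let $\mathcal E$ be the event in Lemma 6(i). Expand $L$ according to the matching, and according to the sets $J_k\subset S_k$ of subjects for which the factor $B_i$ is chosen. On $\mathcal E$, we may multiply each term by $\prod_k1\{\omega_k'(J_k)\le e^{-\varepsilon r}\}$. This indicator involves only the rows $W_i$ with $i\in\bigcup J_k$.

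Integrate out the other rows first, at a cost of at most $\prod_ia_i$. Then drop all constraints on $v$ except that the matched vectors lie in their caps. The integral over $v$ is now at most $\prod_k\omega_k(J_k)$, and different groups are conditionally independent. There are at most $(K+1)^K$ matchings, so Lemma 6(ii) gives, w.h.p.,
$$E_Q[L1_{\mathcal E}\mid\mathcal F]\le(K+1)^K\prod_ia_i .$$
By Markov's inequality, $Q\{L\le\exp(nK^{-\kappa_1})\}\to1$ for any fixed $\kappa_1\in(0,s\kappa/8)$.

**Step 5: returning to the original model.** For large $n$,
$$\Pr(\mathcal A)\ge e^{-nK^{-\kappa_1}}\,Q\{\mathcal A,\ u\in\mathcal U,\ L\le e^{nK^{-\kappa_1}}\}\ge\tfrac12e^{-nK^{-\kappa_1}} .$$
By McDiarmid's inequality, the data differ w.h.p. from an element of $\mathcal A$ in $O(nK^{-\kappa_1/2})$ rows.

Each unused regression can interpolate any $d$ subjects with intercept $a$. Together they can interpolate at least $\varepsilon Kd/\Lambda=\varepsilon n/\log(1/\Delta)$ subjects, which is enough because $\log(1/\Delta)=O(\log K)$. Hence $\mathrm{SSE}\le(1+\varepsilon)n\Delta^2$ w.h.p. Letting $\varepsilon\downarrow0$ proves
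$$\mathrm{SSE}\le(1+o_P(1))\,n\Delta_n^2 .\tag{7}$$

### S3 The Lower Bound for $\gamma<1$, and Theorem 2

Fix a near-minimizer, and write $r_k=|S_k|$.

**Step 1: group sizes.** Let $S$ be a fixed set of size $j\ge(1+\zeta)r$. Given the covariates and labels, the residual of $Y_S$ on $(1,x_S)$ is Gaussian with covariance $\sigma^2I$ in dimension $j-d-1\ge\gamma j/2$. Its mean square is at most $\delta^2$ with probability at most $(C\delta)^{j-d-1}$.

Since $\gamma<1$, we have $j/(j-d-1)\le1/\gamma_n-3c$ for some $c=c(\zeta)>0$. Take $\delta=K^{c-1/\gamma_n}$ and sum over the at most $(eK)^j$ sets of each size. W.h.p. every such set has mean squared residual above $\delta^2$. By (7), groups of size at least $(1+\zeta)r$ contain $O_P(nK^{-2c})$ subjects in total. Since $\sum_k(r_k-r)=0$ and $\zeta$ is arbitrary, Theorem 2(a) follows.

**Step 2: discretization.** For a large constant $C$, the following hold w.h.p.

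- We have $\max_i|Z_i|\le n$.
- Every $(m+2)\times(m+2)$ matrix with distinct rows $(1,U_i,Y_i)$ has least singular value at least $n^{-C}$. This follows from Gaussian anti-concentration, applied column by column, and a union bound over $n^{m+2}$ choices.
- We have $\operatorname{dist}(1_S,\operatorname{span}x_S)\ge n^{-C}$ whenever $|S|\ge r$. It suffices to take $j=|S|=\lceil r\rceil$. The squared distance divided by $j$ is $\mathrm{Beta}((j-d)/2,d/2)$, and there are at most $n^j$ sets.

The third property, applied to the largest group, bounds $|\tilde\alpha|$ by a power of $n$. The first two then do the same for $|\tilde b_k|$, $\tilde s_k$ and $1/\tilde s_k$.

We can therefore round $\tilde\theta_k$ to $\theta_k=(\alpha,b_k,s_k)$ on a grid of polynomial size, with a common $\alpha$. On a fine enough grid, the parameters change by at most $1/n$, the loss changes by $o(n\Delta_n^2)$, and for $r_k>d$,
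$$\sum_{i\in S_k}\log\phi_{\theta_k}(Z_i)=-\frac{r_k}2\log\frac{2\pi eR_k}{r_k}+O(1).\tag{8}$$
Here $R_k$ is the residual sum of squares of $Y-\alpha$ on $U$ in $S_k$. Let $R'_k$ be that of $Y-\alpha$ on $x$.

A *profile* is a list $(r_k,\theta_k)_{k\le K}$ with grid values. There are $e^{O(K\log n)}=e^{o(n)}$ profiles.

**Step 3: the first moment.** Fix a profile and define
$$\gamma_k=\Big(1-\frac{d+1/2}{r_k}\Big)_+,\qquad f=\frac1K\sum_k\phi_{\theta_k}^{\gamma_k},\qquad p_k=\frac{\phi_{\theta_k}^{\gamma_k}}{Kf},$$
with $\gamma_k=0$ for empty groups.

Fix also an assignment $k(\cdot)$ with these group sizes. By rotation invariance of $W$, the ratios $B_k=R_k'/R_k$ for $r_k>d$ are independent $\mathrm{Beta}((r_k-d)/2,q/2)$ variables. They are independent of the $Z_i$ and the labels. Stirling's formula gives
$$\log EB_k^{-\gamma_kr_k/2}=r_kH(\gamma_k)/2+O(\log n).$$
Set
$$\mathcal T=\prod_ip_{k(i)}(Z_i)\prod_{k:\,r_k>d}\frac{B_k^{-\gamma_kr_k/2}}{EB_k^{-\gamma_kr_k/2}} .$$
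Since $\sum_kp_k=1$, the sum of $E\mathcal T$ over assignments is at most one.

Call an assignment *atypical* if $\sum_{k,l}|N_{kl}/n-E[\eta_lp_k]|>\zeta$. The sum of $E[\mathcal T\,1\{\text{atypical}\}]$ over assignments is bounded by a multinomial deviation probability, which is at most $2^{K\mathcal K}e^{-n\zeta^2/2}$. Markov's inequality and a union bound over profiles show that, w.h.p., for all profiles and assignments,
$$\mathcal T\le e^{o(n)},\qquad\text{and}\qquad\mathcal T\le e^{-n\zeta^2/4}\ \text{ if the assignment is atypical}.\tag{9}$$

For fixed $\varepsilon>0$, the variables $\log(f(Z)+\varepsilon)$ are bounded below and have uniformly bounded exponential moments. Bernstein's inequality gives, w.h.p. for all profiles,
$$\frac1n\sum_i\log f(Z_i)\le E\log(f+\varepsilon)+\varepsilon .\tag{10}$$

**Step 4: evaluation at the near-minimizer.** By Step 1, $\gamma_k\to\gamma$ outside groups containing $o_P(n)$ subjects. Substitute (8) into $\log\mathcal T$. The terms in $\log R_k$ cancel, leaving
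$$\log\mathcal T=-n\log K-\sum_i\log f(Z_i)-\frac n2\{\gamma\log(2\pi e)+H(\gamma)\}+\sum_{k:\,r_k>d}\frac{\gamma_kr_k}2\log\frac{r_k}{R_k'}+o_P(n).$$
Suppose that the loss is at most $ne^{-2x}\Delta_n^2$ for a fixed real $x$. We have $\sum_k\gamma_kr_k\ge\gamma_nn-K/2$. By the log-sum inequality, the last sum is at least $\gamma_nn\{x+\log(1/\Delta_n)\}-o_P(n)$.

By (1) and Step 1, $K^{-1}\sum_kE_Z|\phi_{\theta_k}^{\gamma_k}-\phi_{\tilde\theta_k}^\gamma|\to0$. In particular, $E_Z|f-f_{\tilde G}|\to0$. With (10), we obtain
$$n^{-1}\log\mathcal T\ge\gamma x+F^\varepsilon(\tilde G)-F_\gamma^*-\varepsilon-o_P(1).\tag{11}$$
If $x>0$ and $\varepsilon$ is small, (2) and (11) contradict (9). Together with (7), this proves Theorem 1 for $\gamma<1$.

By (7), inequality (11) applies with $x<0$ arbitrarily close to zero. Apply (2) to the complement of an open neighborhood of $\mathfrak M_\gamma$. Then (9) forces $\tilde G$ into that neighborhood w.h.p. Also $\log\mathcal T\ge-o_P(n)$, so for every $\zeta$ the assignment is w.h.p. not atypical.

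It remains to replace $p_k$ by $\phi_{\tilde\theta_k}^\gamma/(Kf_{\tilde G})$. Adding $\varepsilon$ to both denominators bounds the total $L^1$ error by $2E_Z[\varepsilon/(f_{\tilde G}+\varepsilon)]+o_P(1)$. This is arbitrarily small by the remark after (3), which proves Theorem 2(b). Parts (a) and (b) give $\tilde{\mathcal P}=\mathcal P_\gamma(\tilde G)+o_P(1)$, and continuity proves (c). ∎

### S4 The Lower Bound for $\gamma=1$, and Theorem 4

Let $h=-E\log f_0=F_1^*+\frac12\log(2\pi e)$. W.h.p. the response vector satisfies
$$\prod_if_0(Z_i)\le e^{-n(h-\varepsilon)},\qquad|Y|^2\le Cn.\tag{12}$$
Condition on the covariates and fix an assignment. All fitted vectors lie in a subspace of dimension $D=Kd+1=o(n)$. The vectors with $|Y|^2\le Cn$ within distance $\sqrt n\,\Delta$ of this subspace occupy volume at most
$$\Big(\frac{2\pi eCn}D\Big)^{D/2}\Big(\frac{2\pi en\Delta^2}{n-D}\Big)^{(n-D)/2}.$$
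Take $\Delta=e^{-x}\Delta_n$. The conditional probability that (12) holds and this assignment achieves loss at most $n\Delta^2$ is then at most
$$K^{-n}e^{n(\varepsilon-x+o(1))}.\tag{13}$$
Summing over the $K^n$ assignments, with $x>\varepsilon$, completes the proof of Theorem 1.

Call a group *irregular* if the empirical law of its $x_i$ differs from $N(0,I_d)$ by more than $\zeta$ on some halfspace. Since $d=o(r)$, a fixed group of size at least $r/2$ is irregular with probability at most $e^{-cr}$.

Call an assignment *bad* if $\sum_k|r_k/n-1/K|>\zeta$, or if it has more than $\zeta K$ irregular groups of size at least $r/2$. Badness depends only on the covariates. The expected number of bad assignments is at most
$$K^n2^K\big(e^{-n\zeta^2/2}+e^{-c\zeta n}\big).$$
Use (13) with small $\varepsilon$ and small negative $x$, together with (7). W.h.p. the assignment of a near-minimizer is not bad. Thus its groups are asymptotically balanced, and all but $o_P(K)$ of them have halfspace discrepancy $o_P(1)$.

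The mean squared residual tends to zero. So the empirical law of $Y$ is within $o_P(1)$ of $K^{-1}\sum_kN(\tilde\alpha,|\tilde c_k|^2)$ in Lévy distance. It follows that $\tilde\alpha$ and the empirical law of $|\tilde c_k|$ are tight.

Now compute the empirical characteristic function of $(x_i,Y_i)$ in two ways: group by group, and by the VC inequality for the whole sample. For fixed $t$, uniformly over bounded $v\in\mathbb R^d$,
$$\frac1K\sum_ke^{\mathrm it\tilde\alpha-|v+t\tilde c_k|^2/2}=\sum_l\pi_le^{\mathrm it\alpha_0-t^2\sigma^2/2-|v+t(b_l,0)|^2/2}+o_P(1).$$
Comparing arguments and using tightness gives $\tilde\alpha\to\alpha_0$.

Take $v=t(y,zw)$, where $y\in\mathbb R^m$, $z\in\mathbb R$, and $w\in\mathbb R^q$ is any unit vector, possibly data dependent. Multiplying by $e^{|v|^2/2}$ gives
$$\frac1K\sum_ke^{-t^2\{|\tilde c_k|^2/2+y^T\tilde c_k^U+zw^T\tilde c_k^W\}}\to\sum_l\pi_le^{-t^2\{(\sigma^2+|b_l|^2)/2+y^Tb_l\}} .$$
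These Laplace transforms converge on an open set. By tightness, the empirical law of $(|\tilde c_k|^2,\tilde c_k^U,w^T\tilde c_k^W)$ converges to $\sum_l\pi_l\delta_{(\sigma^2+|b_l|^2,\,b_l,\,0)}$, uniformly in $w$. This proves (a) and the first limit in (b). Taking $w$ parallel to $\tilde c_{k'}^W$ proves the second.

By (b) and the Cramér–Wold device, in all but $o_P(K)$ groups the empirical law of $Z_i$ approaches the law of $Z$ given $\ell=l(k)$. Given the observed data, the labels are independent with probabilities $\eta_l(Z_i)$, so
$$E\sum_k\Big|N_{kl}-\sum_{i\in S_k}\eta_l(Z_i)\Big|\le\sqrt{Kn}=o(n).$$
Each $\eta_l$ is bounded and continuous. Hence, in all but $o_P(K)$ groups with $l(k)=l$,
$$N_{kl'}/r_k\to E[\eta_{l'}\mid\ell=l]=E[\eta_l\eta_{l'}]/\pi_l .$$
Together with (a), this proves (c). ∎

### S5 Proof of Theorem 3

Write $I_\gamma(\theta)=E(\phi_\theta/\bar\phi)^\gamma$. By Jensen's inequality and Fatou's lemma, $\sup_\theta I_\gamma\le1$ holds exactly for $\gamma\le\gamma_c$. Since $f_0\ne\bar\phi$, we have $E(f_0/\bar\phi)>1$, and so $\gamma_c<1$.

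To see that $\gamma_c>0$, choose $\gamma'\in(0,1/2)$ with $E\bar\phi^{-2\gamma'}<\infty$. By Cauchy–Schwarz and Section S1, $I_{\gamma'}(\theta)\to0$ as $\theta\to\infty$. Thus $I_\gamma\le1$ outside a compact set, for all $\gamma\le\gamma'$. On that compact set,
$$E\log(\phi_\theta/\bar\phi)\le-c|\theta-\bar\theta|^2,\qquad|\log(\phi_\theta/\bar\phi)|\le C|\theta-\bar\theta|(1+|Z|^2).$$
Hence $I_\gamma(\theta)\le1-(c\gamma-C'\gamma^2)|\theta-\bar\theta|^2\le1$ for small $\gamma$.

**(a)** Jensen's inequality gives
$$F_\gamma(G)-\gamma\log\bar s=-E\log(f_G/\bar\phi^\gamma)\ge0,$$
with equality only if $f_G=\bar\phi^\gamma$ almost everywhere. In that case, the mixture of $N(a+b^Tu,s^2/\gamma)$ with weights $(s/\bar s)^{1-\gamma}G$ equals $N(\alpha_0+\bar b^Tu,\bar s^2/\gamma)$. By continuity of characteristic functions, this holds for every $u$.

At $u=0$, symmetry and uniqueness of Laplace transforms give $a=\alpha_0$ and $s=\bar s$, $G$-almost surely. Deconvolution at general $u$ then gives $b=\bar b$. Now apply Theorem 2.

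**(b)** We first show that if $I_\gamma>1$ somewhere, then $I_\gamma>1$ at a point with $a=\alpha_0$. Let $v_l=\sigma^2+|b_l-\bar b|^2$.

If $\gamma v_l\ge\bar s^2$ for some $l$, then $I_\gamma(\alpha_0,\bar b,s)\ge cs^{1-\gamma}\to\infty$ as $s\to\infty$. Otherwise, weighting subgroup $l$ by $\bar\phi^{-\gamma}$ turns the law of $(U,Y-\alpha_0)$ into a finite multiple of a centered Gaussian law. Then $I_\gamma(a,b,s)$ is largest at $a=\alpha_0$.

For a point $\theta$ with $a=\alpha_0$ and $I_\gamma(\theta)>1$, the measure $(1-t)\delta_{\bar\theta}+t\delta_\theta$ lies in $\mathfrak G$. The right derivative of $F_\gamma$ at $t=0$ is $1-I_\gamma(\theta)<0$, by monotone convergence. Since $\delta_{\bar\theta}$ is the best point mass, (b) follows.

**(c)** Normalize so that $\alpha_0=0$, $\bar s=1$, $b_{1,2}=\pm R$ and $\sigma^2=1-R^2$. Put $\lambda=1-\gamma$, $x=\gamma Rb$ and $A=1+\lambda/(\gamma R^2)$. In each subgroup $Y\sim N(0,1)$, and $U\mid Y\sim N(\pm RY,1-R^2)$. Gaussian integration gives
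$$I_\gamma(0,b,s)=\frac{s^\lambda}2\sum_\pm\big(\lambda s^2+\gamma+Ax^2\pm2x\big)^{-1/2}.$$
At $s=1$ this equals $1+(3-A)x^2/2+O(x^4)$. Since $A<3$ exactly when $\gamma>1/(1+2R^2)$, the upper bound on $\gamma_c$ follows.

Now let $A=3$ and $R^2\le1/2$, so that $\lambda\le1/2$. By symmetry, take $x\ge0$. Write the two bracketed terms as $(\sqrt v\pm\sqrt w)^2$ with $v>w\ge0$. Then
$$x^2=vw,\qquad\lambda s^2+\gamma=v+w-3vw,\qquad I_\gamma=\frac{s^\lambda\sqrt v}{v-w}.$$
The weighted AM–GM inequality gives
$$s^{4\lambda}\le2\lambda s^2+1-2\lambda=2v+2w-6vw-1 .$$
Moreover,
$$\frac{(v-w)^4}{v^2}-(2v+2w-6vw-1)=(v+w-1)^2+w^2\Big(5-\frac{4w}v+\frac{w^2}{v^2}\Big)\ge0 .$$
Thus $I_\gamma(0,b,s)\le1$ for all $b$ and $s$. The reduction in (b) extends this to all $a$, so $\gamma_c=1/(1+2R^2)$.

For the last claim, let $\gamma\downarrow\gamma_c$. By (1) and (2), every limit point of minimizers minimizes $F_{\gamma_c}$, and so equals $\delta_{\bar\theta}$. Hence there is $\gamma_1>\gamma_c$ such that, for $\gamma\in(\gamma_c,\gamma_1)$, every $G\in\mathfrak M_\gamma$ has intercept $|a|\le\sigma$.

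Such a $G$ gives positive mass to $\{b\ne0\}$. Indeed, $Y\sim N(0,1)$, so Jensen's inequality gives $I_\gamma(a,0,s)\le1$. If $b=0$ almost surely, the first inequality in (a) would then contradict (b).

Reflecting $b$ gives another minimizer with the same intercept. By strict concavity of the logarithm, $f_G$ is even in $u$. Each $\phi_\theta$ is invariant under $(u,e)\mapsto(-u,-e)$, where $e=y-a$, so $f_G$ is also even in $e$.

Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density, and put $\psi(x)=\varphi_\sigma(x+a)+\varphi_\sigma(x-a)$. Because $|a|\le\sigma$, this even function is strictly decreasing on $[0,\infty)$. Summing over the four quadrants gives
$$E\frac{(\eta_1-\eta_2)\phi_\theta^\gamma}{f_G}=\frac12\iint_{u,e>0}\frac{\varphi_1(u)}{f_G}\{\psi(e-Ru)-\psi(e+Ru)\}\{\varphi_s^\gamma(e-bu)-\varphi_s^\gamma(e+bu)\}\,du\,de .$$
This is nonzero whenever $b\ne0$. Since $\mathcal P_\gamma(G)-1/2$ is half the $G$-integral of its absolute value, $\mathcal P_\gamma(G)>1/2$. Compactness of $\mathfrak M_\gamma$ finishes the proof. ∎

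### S6 Proof of Proposition 5

Let $\mathrm{res}=\min_k|Y-\alpha-c_k^Tx|$. The sets $\{\mathrm{res}\le t\}$ are unions of $K$ slabs, and they form a class of VC dimension $O(Kd\log K)=o(n)$ (Blumer et al., 1989). For fixed $M$, the empirical mean of $M^2\wedge K^2\mathrm{res}^2$ is therefore uniformly within $o_P(1)$ of its expectation. Given $x$, that expectation is the truncated, rescaled distortion of a $K$-point quantizer of $N(0,\sigma^2)$.

Divide $[-B,B]$ into intervals of length $h$. Suppose that the $j$-th interval contains $K_j$ code points and that the density on it is at least $f_j$. Put $\nu_j=(K_j+1)/K+h/(2M)$. At most a length $2t\nu_j$ of this interval lies within $t/K$ of a code point. So its contribution is at least
$$f_j\int_0^M2t\,(h-2t\nu_j)_+\,dt=\frac{f_jh^3}{12\nu_j^2}.$$
Since $\sum_j\nu_j\le1+B/M+o(1)$, Hölder's inequality bounds the total below by
$$\frac{\big(\sum_jf_j^{1/3}h\big)^3}{12\,(1+B/M+o(1))^2}.$$
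Let $n\to\infty$, then $M\to\infty$, $h\to0$ and $B\to\infty$. The limit is $(\int\varphi_\sigma^{1/3})^3/12=\sqrt3\pi\sigma^2/2$. ∎

## References

Achlioptas, D. and Coja-Oghlan, A. (2008). Algorithmic barriers from phase transitions. *Proc. FOCS*, 793–802.

Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. K. (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36, 929–965.

Brusco, M. J., Cradit, J. D., Steinley, D. and Fox, G. L. (2008). Cautionary remarks on the use of clusterwise regression. *Multivariate Behav. Res.* 43, 29–49.

Bryant, P. and Williamson, J. A. (1978). Asymptotic behaviour of classification maximum likelihood estimates. *Biometrika* 65, 273–281.

Cover, T. M. and Hart, P. E. (1967). Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory* 13, 21–27.

Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.

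Frieze, A. M. (1990). On the independence number of random graphs. *Discrete Math.* 81, 171–175.

Ghosh, A., Mazumdar, A., Pal, S. and Sen, R. (2022). On learning mixture of linear regressions in the non-realizable setting. arXiv:2205.13166.

Karmarkar, N., Karp, R. M., Lueker, G. S. and Odlyzko, A. M. (1986). Probabilistic analysis of optimum partitioning. *J. Appl. Probab.* 23, 626–645.

Kearns, M., Mansour, Y. and Ng, A. Y. (1997). An information-theoretic analysis of hard and soft assignment methods for clustering. *Proc. UAI*.

Khalili, A., Liu, P., Nguyen, H. and Ho, N. (2026). Joint estimation and feature selection in overspecified finite mixture of regressions. arXiv:2610.22851.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* 11, 86–94.

McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics*, 148–188.

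Panter, P. F. and Dite, W. (1951). Quantization distortion in pulse-count modulation with nonuniform spacing of levels. *Proc. IRE* 39, 44–48.

Pollard, D. (1981). Strong consistency of k-means clustering. *Ann. Statist.* 9, 135–140.

Rose, K., Gurewitz, E. and Fox, G. C. (1990). Statistical mechanics and phase transitions in clustering. *Phys. Rev. Lett.* 65, 945–948.

Serov, V., Balanov, A. and Bendory, T. (2026). The interplay of signal-to-noise ratio and variance misspecification in Gaussian mixtures. arXiv:2605.02448.

Späth, H. (1979). Algorithm 39: Clusterwise linear regression. *Computing* 22, 367–373.

Still, S. and Bialek, W. (2004). How many clusters? An information-theoretic perspective. *Neural Comput.* 16, 2483–2506.

Sun, X., Zhao, B. and Xue, F. (2026). Generalized heterogeneous functional model with applications to large-scale mobile health data. arXiv:2601.10994.

Ueda, N. and Nakano, R. (1998). Deterministic annealing EM algorithm. *Neural Networks* 11, 271–282.

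van Erven, T., Grünwald, P. D., Mehta, N. A., Reid, M. D. and Williamson, R. C. (2015). Fast rates in statistical and online learning. *J. Mach. Learn. Res.* 16, 1793–1861.

Yi, X., Caramanis, C. and Sanghavi, S. (2014). Alternating minimization for mixed linear regression. *Proc. ICML*.

Zlatanov, N., Gohari, A., Shahrivari, F. and Rudakov, M. (2026). List estimation. arXiv:2603.25280.
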